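# The Memory Complexity of CUR Matrix Decomposition and the Nyström Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A CUR decomposition is specified by a few column and row indices and a small intersection matrix, so its description hardly depends on the size of the data. The existing relative-error algorithms nevertheless use memory at least linear in a dimension of the data matrix.

In this paper we determine how much memory is needed. We give an algorithm that makes two passes over an $m\times n$ matrix and keeps $(k/\epsilon)^2\,\mathrm{polylog}(mn)$ bits. It returns a rank-$k$ CUR decomposition with $O(k/\epsilon)$ columns and rows and relative error $1+\epsilon$. We prove that both resources are optimal. With one pass, the product of the memory and the number of selected rows is $\Omega(m)$. With $p$ passes, the memory is $\Omega(k^2\epsilon^{-2}p^{-9})$. Thus the memory complexity is $k^2/\epsilon^2$, up to logarithmic factors, for every number of passes from two to $\mathrm{polylog}(mn)$. The two-pass and $p$-pass bounds also hold for the Nyström form $CUC^T$.

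## 1. Introduction

Many data matrices are too large for RAM and can only be scanned from disk or received as a stream of updates. For such a matrix even the truncated singular value decomposition (SVD) is a large object, since its factors contain $(m+n)k$ numbers.

An approximation built from actual columns and rows avoids this cost, because they are already stored with the data. Only their indices and a small matrix that combines them are new. Any entry of the approximation can then be evaluated from a few entries of the data. We ask whether such an approximation can also be *found* in a small amount of memory.

### 1.1 The CUR Matrix Decomposition

Given $A\in\mathbb R^{m\times n}$, a CUR decomposition consists of $c$ columns $C$, $r$ rows $R$, and an intersection matrix $U\in\mathbb R^{c\times r}$. Let $A_k$ be the best rank-$k$ approximation to $A$. We seek

$$\operatorname{rank}(U)\le k,\qquad \|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2. \tag{1}$$

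For symmetric $A$, taking $R=C^T$ gives the Nyström form $CUC^T$.

Drineas, Kannan and Mahoney (2006) computed a CUR decomposition in three passes while storing a number of words independent of $m$ and $n$. Their error bound is additive in $\|A\|_F$. The first relative-error algorithm (Drineas, Mahoney and Muthukrishnan, 2008) gave up the small memory, as it needs the top singular vectors of $A$.

Wang and Zhang (2013) used adaptive sampling to reduce the number of columns and rows and to bring the memory down to $O(\max\{mc,nr\})$. Boutsidis and Woodruff (2014) attained (1) with the optimal $c,r=O(k/\epsilon)$. Later work improved the running time (Wang, Zhang and Zhang, 2016; Song, Woodruff and Zhong, 2019). All these relative-error algorithms hold vectors of length $m$ or $n$.

### 1.2 Passes and Memory

We use the streaming model of Clarkson and Woodruff (2009). The matrix arrives as a sequence of integer updates $a_{ij}\leftarrow a_{ij}+\delta$ in arbitrary order, with all values bounded by $\mathrm{poly}(mn)$. An algorithm reads the sequence $p$ times and then outputs the two index sets and $U$.

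*Memory* means the number of bits kept while the stream is read. As is customary, computations on small matrices at the end of a pass use exact real arithmetic. Our lower bounds allow unlimited computation and free random bits. They require only that the output be determined by the final memory state and the random bits.

### 1.3 Contributions and Outline

Our first main result, Theorem 8, attains (1) in two passes with $\tilde O(k^2/\epsilon^2)$ memory, where $\tilde O$ hides powers of $\log(mn)$. Table 1 compares it with earlier algorithms.

| Algorithm | Error | Columns, rows | Memory (words) |
|---|---|---|---|
| Drineas et al. (2006) | additive | $\mathrm{poly}(k/\epsilon)$ | $\mathrm{poly}(k/\epsilon)$ |
| Wang and Zhang (2013) | relative | $O(k/\epsilon)$, $O(k/\epsilon^2)$ | $O(mk/\epsilon+nk/\epsilon^2)$ |
| Boutsidis and Woodruff (2014) | relative | $O(k/\epsilon)$ | at least $m+n$ |
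| Theorem 8 | relative | $O(k/\epsilon)$ | $\tilde O(k^2/\epsilon^2)$ |

*Table 1: CUR algorithms and their memory.*

Our second main result, Theorem 11, shows that a polylogarithmic number of additional passes saves only polylogarithmic factors. Theorem 10 shows that the second pass cannot be removed. Table 2 collects the bounds.

| Passes | Lower bound (bits) | Upper bound (bits) |
|---|---|---|
| $1$ | $\Omega(m/r)$ | |
| $2$ to $\mathrm{polylog}(mn)$ | $\tilde\Omega(k^2/\epsilon^2)$ | $\tilde O(k^2/\epsilon^2)$ |
| any $p\ge2$ | $\Omega(k^2/\epsilon+k^2\epsilon^{-2}p^{-9})$ | $\tilde O(k^2/\epsilon^2)$ |

*Table 2: The memory needed for (1). The first row assumes $k\ge2$.*

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and algorithms, and Section 5 concludes. The proofs are in the appendices.

## 2. Notation

We write $a_j$ for the $j$-th column of $A$ and $\sigma_j(X)$ for the $j$-th singular value of $X$, with $\sigma_j=\sigma_j(A)$. The Moore–Penrose inverse is $X^\dagger$, and $P_X=XX^\dagger$. We use the trace inner product and the norms

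$$\|X\|_{(j)}^2=\sum_{i\le j}\sigma_i^2(X),\qquad \|X\|_{[t]}^2=\|X\|_2^2+\|X\|_F^2/t .$$

If $\operatorname{rank}(Z)\le j$, then $|\langle X,Z\rangle|\le\|X\|_{(j)}\|Z\|_F$. For symmetric positive semidefinite (SPSD) matrices, $G\in(1\pm\alpha)H$ means $(1-\alpha)H\preceq G\preceq(1+\alpha)H$.

Throughout,

$$E=A-A_k,\quad \tau=\|E\|_F^2,\quad s=\lceil k/\epsilon\rceil,\quad \lambda=\tau/s,\quad \Lambda=\log_2(2mn),$$

where $0<\epsilon\le1$. Note that $k\lambda\le\epsilon\tau$. The *excess* of a matrix $X$ of rank at most $k$ is

$$\operatorname{exc}(X)=\|A-X\|_F^2-\tau\ge0 .$$

A matrix $S$ is an *$\alpha$-embedding* of a subspace if $\|Sx\|^2\in(1\pm\alpha)\|x\|^2$ on that subspace. A *sign sketch* of size $N$ has $N$ rows and unbiased entries $\pm N^{-1/2}$. Sketches applied on the right are transposes of such matrices. The letter $K$ denotes a sufficiently large absolute constant.

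## 3. Previous Work

### 3.1 Column Selection and Adaptive Sampling

We apply the following two results to small matrices only.

**Lemma 1 (Boutsidis, Drineas and Magdon-Ismail, 2011).** *From any matrix $B$ one can select in polynomial time at most $4k$ columns $C_1$ with $\|(I-P_{C_1})B\|_F^2\le5\|B-B_k\|_F^2$.*

**Lemma 2 (Adaptive Sampling; Deshpande et al., 2006; Wang and Zhang, 2013).** *Let $B'=(I-P_{C_1})B$. Sample $s$ columns of $B$ independently with probabilities $p_j=\|b'_j\|^2/\|B'\|_F^2$, and append them to $C_1$ to form $C$. For every fixed matrix $Z$,*

$$\mathbb E\|(I-P_C)BZ\|_F^2\le\|Z\|_F^2\,\|B'\|_F^2/s .$$

This is the variance computation behind Theorem 5 of Wang and Zhang. Let $z^{(j)}$ be the $j$-th row of $Z$, and add to $P_{C_1}BZ$ the sample average of $b'_jz^{(j)}/p_j$. The result has columns in the span of $C$, mean $BZ$, and variance at most the stated bound.

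### 3.2 Sketching

**Lemma 3 (Subspace Embedding; see Clarkson and Woodruff, 2009, and Cohen, Nelson and Woodruff, 2016).** *There is a constant $C_0$ such that the following holds. Let a sign sketch have size at least $C_0(t+\log\frac1\delta)/\alpha^2$ and $C_0(t+\log\frac1\delta)$-wise independent entries. Then it is an $\alpha$-embedding of any fixed subspace of dimension at most $2t$ with probability at least $1-\delta$.*

Because the independence is limited, a sketch can be regenerated from a short seed.

Clarkson and Woodruff (2009) analyzed approximations of the form $AT(SAT)^\dagger SA$. Thresholding the middle matrix goes back to Goreinov, Tyrtyshnikov and Zamarashkin (1997); see also Chiu and Demanet (2013). Boutsidis, Woodruff and Zhong (2016) identify a good rank-$k$ subspace from a two-sided sketch with $O(k^2/\epsilon^4)$ entries. Bakshi, Chepurko and Woodruff (2020) use spectral-norm error of order $\sqrt\lambda$ as an intermediate goal, as we do.

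### 3.3 Sampling from Streams

Cohen, Musco and Musco (2017) select columns by ridge leverage scores in one pass, storing the selected columns. Mahabadi et al. (2020) and Munteanu and Omlor (2024) sample rows under arbitrary updates, according to a linear map chosen after the stream ends. Their memory is polynomial in the row length.

Our sampler is of the same kind. It combines random rescaling (Andoni, Krauthgamer and Onak, 2011) with CountSketch (Charikar, Chen and Farach-Colton, 2002). We have not seen these tools applied to relative-error CUR. The main work in our upper bound is to reach memory $k^2/\epsilon^2$ with rank at most $k$.

### 3.4 Lower Bounds

One-pass memory lower bounds are known for outputting a principal subspace (Clarkson and Woodruff, 2009; Woodruff, 2014; Price and Xun, 2024). Bounds for many rounds are known when access is restricted to matrix–vector products (Simchowitz, El Alaoui and Recht, 2018) or linear measurements (Kacham and Woodruff, 2023).

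Theorem 11 has no such restriction. Its proof follows the pattern of pointer chasing (Nisan and Wigderson, 1993), with orthonormal frames as pointers. Progress is measured in transport distance, using the next lemma.

**Lemma 4 (Transport Inequality).** *Let $b\ge3$, and let $Q\in SO(b)$ have relative entropy $\mathcal H$ nats with respect to Haar measure. Then $Q$ can be coupled with a Haar matrix $G$ so that $\mathbb E\|Q-G\|_F^2\le 8\mathcal H/(b-2)$.*

This is the theorem of Otto and Villani (2000) applied to $SO(b)$, whose Ricci curvature is $(b-2)/4$ (see Meckes, 2019).

## 4. Main Results

Section 4.1 shows that columns and rows can be chosen separately. Section 4.2 finds an implicit rank-$k$ approximation in small memory, and Section 4.3 converts it to a CUR decomposition. Section 4.4 gives the lower bounds.

### 4.1 Combining Columns and Rows

Wang and Zhang pointed out that separately chosen columns and rows need not work well together. Choosing the rows after the columns would cost an extra pass. The next lemma avoids this: it suffices that both capture the same near-optimal matrix.

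**Lemma 5.** *Let $\operatorname{rank}(X)\le k$, and let $\Pi_1,\Pi_2$ be any square matrices of the appropriate sizes. Then*

$$\operatorname{exc}(\Pi_1X\Pi_2)\le4\Big(\operatorname{exc}(X)+\|(I-\Pi_1)X\|_F^2+\|X(I-\Pi_2)\|_F^2+\|(I-\Pi_1)X(I-\Pi_2)\|_F^2\Big).$$

### 4.2 A Rank-$k$ Approximation from Small Sketches

**Algorithm 1.** Let $\kappa=10^{-5}$.

1. *First pass.* Accumulate $W=SAT$. Here $S,T$ are independent sign sketches of size $N=\lceil Ks\Lambda\rceil$ with $N$-wise independent entries.
2. Compute
$$\hat\tau=\|W-W_k\|_F^2,\quad\hat\lambda=\frac{3\hat\tau}{s},\quad\theta^2=\max\Big\{\hat\lambda,\ \kappa\min\{\sigma_k^2(W),\hat\tau/k\}\Big\},\quad\gamma=\frac{\hat\lambda}{24\theta^2}.$$
3. Let $W_\theta=U_\theta\Sigma_\theta V_\theta^T$ be the part of the SVD of $W$ with singular values above $\theta$, and let $D$ be its rank. Define, without forming them, $L_1=ATV_\theta$ and $L_2=A^TS^TU_\theta$.
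4. *Second pass.* Accumulate $S'L_1$ and $L_2^TT'$, using fresh sign sketches of size $\lceil K(D+1)/\gamma^2\rceil$. Let $G_1,G_2$ be the two resulting $D\times D$ Gram matrices.
5. Return $Y=G_1^{-1/2}\big[G_1^{1/2}\Sigma_\theta^{-1}G_2^{1/2}\big]_k\,G_2^{-1/2}$.

If $\hat\tau=0$, we skip step 4 and return $Y=\Sigma_\theta^{-1}$.

**Theorem 6.** *With probability at least $0.99$, the matrix $X=L_1YL_2^T$ has rank at most $k$ and excess $O(k\lambda)$, and the sketches in step 4 have $O(s^2)$ entries.*

**Remark 7.** The algorithm uses two resolutions. The matrix $W$ determines a good approximation of rank $D$, but it distorts lengths too much to decide which $k$ directions to keep. That decision needs relative accuracy $\gamma$. When many directions compete, each carries little of $\tau$, so less accuracy is needed. This is why $D/\gamma=O(s)$ for every spectrum.

### 4.3 Two-Pass CUR and Nyström Algorithms

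Let $\bar n$ be a prime between $\max\{m,n\}$ and $2\max\{m,n\}$. Let $u_1,\dots,u_n$ be $4\lceil\Lambda\rceil$-wise independent and uniform on $\{1,\dots,\bar n\}$. Define

$$q_j=\big\|(WW^T+\hat\lambda I)^{-1/2}Sa_j\big\|^2,\qquad \pi_j=\min\Big\{1,\frac{\lceil \bar nK\Lambda q_j\rceil}{\bar n}\Big\},\qquad J=\{j:u_j\le\bar n\pi_j\}.$$

Let $\tilde A$ have the columns $a_j/\sqrt{\pi_j}$ for $j\in J$.

**Algorithm 2.** Run Algorithm 1 alongside the following steps. Perform steps 1–4 symmetrically for the rows, with a sketch $T''$, to select $R$.

1. *First pass.* Maintain a CountSketch of the vectors $g_jSa_j$, where $g_j=\lceil\sqrt{\bar n/u_j}\,\rceil$. It has $O(\Lambda)$ tables of $O(s\Lambda^2)$ buckets. Each bucket holds a randomly signed sum of the vectors hashed to it.
2. Decode a set $J^+\supseteq J$ of size $O(s\Lambda^2)$, as in Appendix B.3.
3. *Second pass.* Draw a sign sketch $S''$ of size $O(s\Lambda)$. Accumulate $S''AT$, and $Sa_j$ and $S''a_j$ for $j\in J^+$.
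4. Compute $J$ and $S''\tilde A$. Select at most $4k+s$ columns of $S''\tilde A$ by Lemmas 1 and 2. Let $C$ be the corresponding columns of $A$.
5. Return the indices of $C$ and $R$, and $U=(S''C)^\dagger\,(S''L_1)\,Y\,(L_2^TT'')\,(RT'')^\dagger$.

**Theorem 8 (Two-Pass CUR).** *Algorithm 2, run with $\epsilon$ divided by a suitable constant, makes two passes and uses $O(k^2\epsilon^{-2}\Lambda^5)$ bits. It selects $O(k/\epsilon)$ columns and rows and satisfies (1) with probability at least $0.9$.*

Each update takes $\mathrm{poly}(s,\Lambda)$ time. The remaining work takes $\tilde O(m+n)+\mathrm{poly}(s,\Lambda)$ time and operates on $\tilde O(s^2)$ numbers.

For symmetric $A$ we merge the two index sets and pad $U$ with zeros. Symmetrizing an approximation to a symmetric matrix cannot increase its error, which gives the following corollary.

**Corollary 9 (Two-Pass Nyström Approximation).** *For symmetric $A$, the same resources give $O(k/\epsilon)$ columns $C$ and a matrix $U$ satisfying (1) with $R=C^T$. The symmetric matrix $(U+U^T)/2$ has rank at most $2k$ and satisfies the same error bound.*

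### 4.4 Lower Bounds on Memory

The first bound uses a matrix of rank two, so it holds for every finite approximation factor and every rank of $U$.

**Theorem 10 (One Pass).** *Let $k\ge2$. Suppose a one-pass algorithm selects at most $r$ rows and attains a relative-error bound with probability at least $2/3$. Then it uses at least $\frac{m}{2r}\log_2m-2$ bits, even if $A$ arrives column by column.*

For the second bound we build a matrix from a chain of random rotations $Q_1,\dots,Q_{p+1}$. Its top singular subspace records the image of a fixed frame under their product. The rotations arrive in reverse order, so an algorithm with little memory can follow only one link per pass.

**Theorem 11 (Any Number of Passes).** *There is a constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $m,n\ge k/\epsilon$. Every $p$-pass algorithm that satisfies (1) with probability at least $2/3$ uses*

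$$\Omega\Big(\frac{k^2}{\epsilon}+\frac{k^2}{\epsilon^2p^9}\Big)$$

*bits, however many columns and rows it selects. This holds even if $A$ arrives row by row. It also holds for SPSD matrices whose entries each arrive once.*

**Remark 12.** For $k=1$, the proof also applies to finding the top right singular vector of an $n\times n$ matrix within a small constant angle. When the relative gap is of order $1/p^2$, any $p$-pass algorithm needs $\Omega(n^2/p^5)$ bits. With less memory than this, no streaming algorithm improves on the $1/\sqrt{\text{gap}}$ dependence of Krylov methods.

### 4.5 Discussion of the Bounds

A rank-$k$ intersection matrix has only $O(k^2/\epsilon)$ parameters. Theorem 11 shows that finding it in few passes takes a factor $1/\epsilon$ more memory than writing it down, up to logarithms.

The tightness concerns formulation (1). Theorem 11 uses the constraint $\operatorname{rank}(U)\le k$, and we do not determine the multi-pass complexity without it. We have also not optimized the powers of $p$ and $\Lambda$.

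## 5. Conclusion

We have shown that a relative-error CUR decomposition with the optimal number of columns and rows can be computed with memory only polylogarithmic in the matrix dimensions. Two passes are sufficient and, for $k\ge2$, necessary. The memory $k^2/\epsilon^2$ is optimal up to logarithmic factors for any polylogarithmic number of passes. The exact trade-off for polynomially many passes remains open.

## Appendix A. The Sketching Bounds

If $s>\max\{m,n\}$, we store $A$, select everything, and return $U=(A_k)^\dagger$. So assume $s\le\max\{m,n\}$. We also assume $\tau>0$ until Appendix B.4. Put $\eta=1/100$.

**Lemma 13.** *Fix an integer $1\le t\le5s$ and matrices $X,Z$ with $m$ rows. Let $\alpha_t=10^{-3}\sqrt{t/s}$. Each of the following fails with probability at most $(2mn)^{-10}$:*

$$\|X^T(S^TS-I)Z\|_2\le\alpha_t\|X\|_{[t]}\|Z\|_{[t]},\qquad \|SX\|_F^2\in(1\pm\eta)\|X\|_F^2, \tag{2}$$

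$$X^TS^TSX+\lambda I\in(1\pm\eta)(X^TX+\lambda I). \tag{3}$$

*In (3) we assume $\|X-X_{2s}\|_F^2\le3\tau$. The same statements hold for $T^T$.*

**Proof.** We use the argument of Cohen, Nelson and Woodruff (2016). Split the singular vectors of $X$ into consecutive groups of $t$. The largest squared singular values of the groups sum to at most $\|X\|_{[t]}^2$. Do the same for $Z$.

By Lemma 3 and a union bound, $S$ is an $\alpha_t$-embedding of the span of every pair of groups of left singular vectors. Summing over pairs and applying Cauchy–Schwarz gives the first bound. Summing over the singular vectors of $X$ gives the second.

For (3), apply the first bound with $t=s$ and both matrices equal to $X(X^TX+\lambda I)^{-1/2}$. This matrix has spectral norm at most $1$ and squared Frobenius norm at most $2s+3\tau/\lambda=5s$. ∎

We use the lemma $O(m+n)$ times and assume that every use succeeds. When $S$ acts on a matrix depending on $T$, we condition on $T$, and conversely.

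Applying (3) once on each side gives, for all $j$,

$$\sigma_j^2(W)+\lambda\in(1\pm3\eta)(\sigma_j^2+\lambda),\qquad WW^T+\lambda I\in(1\pm\eta)(SAA^TS^T+\lambda I). \tag{4}$$

The first relation also holds between $SET$ and $E$.

We next check the estimate $\hat\tau$. Clearly $\hat\tau\le\|SET\|_F^2\le2\tau$. Put $a=\|E\|_{(2k)}^2$. Summing (4) over $k<j\le3k$ gives $\hat\tau\ge a-9\eta\tau$. Since $W-W_k$ differs from $SET$ by a matrix of rank at most $2k$, we also have

$$\hat\tau\ge\|SET\|_F^2-\|SET\|_{(2k)}^2\ge(1-2\eta)\tau-a-9\eta\tau .$$

Adding the two lower bounds yields

$$\tau/3\le\hat\tau\le2\tau,\qquad\lambda\le\hat\lambda\le6\lambda. \tag{5}$$

## Appendix B. Proofs of the Upper Bounds

### B.1 The Proof of Lemma 5

Let $N_1=(I-\Pi_1)X$, $N_2=X(I-\Pi_2)$ and $N_3=(I-\Pi_1)X(I-\Pi_2)$. For $a,b\in\{\pm1\}$, the matrix

$$X_{ab}=\big(I-a(I-\Pi_1)\big)X\big(I-b(I-\Pi_2)\big)=X-aN_1-bN_2+abN_3$$

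has rank at most $k$, so its excess is nonnegative. Averaging over the signs cancels all cross terms. The average excess is therefore $\operatorname{exc}(X)+\sum_i\|N_i\|_F^2$. The excess of $X_{11}=\Pi_1X\Pi_2$ is at most four times this average. ∎

### B.2 The Proof of Theorem 6

Define the deterministic quantities

$$\nu=\max\{\lambda,\min\{\sigma_k^2,\tau/k\}\},\qquad d=\tau/\nu .$$

Then $k\le d\le s$, $d/s=\lambda/\nu$, and $\|E\|_{(2k)}^2\le2k\nu$. From (4) and (5),

$$\max\{\lambda,\kappa\nu/3\}\le\theta^2\le\max\{6\lambda,3\kappa\nu\}. \tag{6}$$

Hence $D\le k+\hat\tau/\theta^2=O(d)$ and $\gamma=\Theta(d/s)$. The sketches in step 4 thus have $O(d^2/\gamma^2)=O(s^2)$ entries.

We use the following fact twice. Let $B$ be any matrix and $\operatorname{rank}(X)\le k$. Put $Z=X-B_k$ and $e=\|B-X\|_F^2-\|B-B_k\|_F^2$. Then $\|Z\|_F^2=e+2\langle B-B_k,Z\rangle$ and $\operatorname{rank}(Z)\le2k$, so

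$$\|Z\|_F^2\le2e+4\|B-B_k\|_{(2k)}^2 . \tag{7}$$

Let $\hat A=ATW_\theta^\dagger SA=L_1\Sigma_\theta^{-1}L_2^T$ and $\Delta=A-\hat A$.

**Lemma 14.** *We have $\|\Delta\|_2^2\le18\theta^2$. Moreover, every $X$ of rank at most $k$ satisfies*

$$|\langle\Delta,X-A_k\rangle|\le\tfrac14\operatorname{exc}(X)+O(k\lambda).$$

**Proof.** Let $W_0=W-W_\theta$, and define the orthogonal projectors $P_1=I-U_\theta U_\theta^T$ and $P_2=I-V_\theta V_\theta^T$. Then

$$S\Delta=P_1SA,\qquad\Delta T=ATP_2,\qquad S\Delta T=W_0=P_1W_0P_2 .$$

By (4) and $\theta^2\ge\lambda$, we have $\|W_\theta^\dagger SA\|_2^2\le4$ and $\|P_1SA\|_2^2\le4\theta^2$. For a unit vector $v$, it follows that $\Delta v=[A,\ AT]z$ with $\|z\|^2\le5$. Applying (3) to $[A,\ AT]$, and arguing symmetrically for a unit vector $u$, gives

$$\|\Delta v\|^2\le2\|S\Delta v\|^2+10\lambda,\qquad\|u^T\Delta\|^2\le2\|u^T\Delta T\|^2+10\lambda. \tag{8}$$

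In particular $\|\Delta\|_2^2\le18\theta^2$.

Put $Z=X-A_k$ and $e=\operatorname{exc}(X)$. By (7) and $\lambda\le\nu$, any $\Gamma$ with $\|\Gamma\|_2=O(\lambda/\sqrt\nu)$ satisfies

$$|\langle\Gamma,Z\rangle|\le\|\Gamma\|_2\sqrt{2k}\sqrt{2e+8k\nu}\le e/16+O(k\lambda). \tag{9}$$

If $\nu\le2\lambda/\kappa$, then (9) applies to $\Delta$ itself and we are done. Assume from now on that $\nu>2\lambda/\kappa$. Then $\theta^2\le3\kappa\nu$ and $\sigma_k^2\ge\nu$.

*Step 1: splitting the spectrum.* Write $A=\Phi\Sigma\Psi^T+A_0$, where the first term is the part of the SVD with singular values above $\sqrt\nu/2$. It contains $A_k$ and has rank at most $t=\lceil5d\rceil$. Also $\|A_0\|_{[t]}^2\le\nu$ and $\alpha_t=O(\sqrt{\lambda/\nu})$.

By (2), both $\Phi^TS^TS\Phi$ and $\Psi^TTT^T\Psi$ lie in $(1\pm\frac12)I$. Put

$$F=(S\Phi)^\dagger,\quad G=(\Psi^TT)^\dagger,\quad Y_1=FS-\Phi^T,\quad Y_2=TG-\Psi .$$

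Since $\Psi^TY_2=0$ and $A_0\Psi=0$, we have

$$AY_2=A_0(TT^T-I)\Psi\,(\Psi^TTT^T\Psi)^{-1}.$$

So (2) gives $\|AY_2\|_2=O(\sqrt\lambda)$. Given $T$, the matrix $AY_2$ is fixed, has at most $t$ columns, and satisfies $\Phi^TAY_2=0$. Hence

$$Y_1AY_2=(\Phi^TS^TS\Phi)^{-1}\Phi^T(S^TS-I)AY_2 .$$

Further applications of (2), together with symmetry, give

$$\|SAY_2\|_2,\ \|Y_1AT\|_2=O(\sqrt\lambda),\qquad\|Y_1AY_2\|_2=O(\lambda/\sqrt\nu). \tag{10}$$

*Step 2: the off-diagonal blocks.* Let

$$x=\|S\Delta\Psi\|_2=\|P_1S\Phi\Sigma\|_2,\qquad y=\|\Phi^T\Delta T\|_2=\|\Sigma\Psi^TTP_2\|_2 .$$

Then $\|FP_1\|_2\le4x/\sqrt\nu$ and $\|P_2G\|_2\le4y/\sqrt\nu$. Substituting $\Psi=TG-Y_2$ gives $S\Delta\Psi=W_0P_2G-P_1SAY_2$. Therefore

$$x\le4\theta y/\sqrt\nu+O(\sqrt\lambda)\le y/2+O(\sqrt\lambda).$$

The same holds with $x$ and $y$ exchanged, so both are $O(\sqrt\lambda)$. By (8), $\|\Delta\Psi\|_2$ and $\|\Phi^T\Delta\|_2$ are $O(\sqrt\lambda)$ as well.

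*Step 3: the leading block.* Expanding $(FS-Y_1)\Delta(TG-Y_2)$ gives

$$\Phi^T\Delta\Psi=(FP_1)W_0(P_2G)-(FP_1)(SAY_2)-(Y_1AT)(P_2G)+Y_1AY_2-(Y_1AT)W_\theta^\dagger(SAY_2).$$

By (6), (10) and Step 2, each term has norm $O(\lambda/\sqrt\nu)$.

*Step 4: the inner products.* Split $\Delta=\Delta_{11}+\Delta_{12}+\Delta_{21}+\Delta_{22}$ using $\Phi\Phi^T$ and its complement on the left, and $\Psi\Psi^T$ and its complement on the right. By Step 3, (9) applies to $\Delta_{11}$.

Let $\Gamma$ be $\pm8$ times one of the other three blocks, so that $\langle\Gamma,A_k\rangle=0$. We have

$$2\langle A+\Gamma,X\rangle-\|X\|_F^2\le\|A+\Gamma\|_{(k)}^2,\qquad 2\langle A,X\rangle-\|X\|_F^2=\|A\|_{(k)}^2-e .$$

Subtracting gives

$$2\langle\Gamma,Z\rangle\le e+\|A+\Gamma\|_{(k)}^2-\|A\|_{(k)}^2 .$$

For $\Gamma=\pm8\Delta_{22}$, we have $\|A_0+\Gamma\|_2\le\sqrt\nu/2+8\sqrt{54\kappa\nu}\le\sigma_k$. The top $k$ singular values are then unchanged.

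For $\Gamma=\pm8\Delta_{12}$,

$$(A+\Gamma)(A+\Gamma)^T\preceq\big(\Phi\Sigma^2\Phi^T+2A_0A_0^T\big)+2\Gamma\Gamma^T .$$

The matrix in parentheses has top eigenvalues $\sigma_1^2,\dots,\sigma_k^2$. Thus $\|A+\Gamma\|_{(k)}^2-\|A\|_{(k)}^2\le2k\|\Gamma\|_2^2=O(k\lambda)$ by Step 2. The block $\Delta_{21}$ is symmetric.

Each of the four blocks therefore contributes at most $e/16+O(k\lambda)$. ∎

We now bound the excess of the output $X=L_1YL_2^T$. Put $E'=\hat A-\hat A_k$, $Z'=X-\hat A_k$ and $e'=\|\hat A-X\|_F^2-\|E'\|_F^2$. Then

$$\operatorname{exc}(X)=\|\hat A-X\|_F^2-\|\hat A-A_k\|_F^2-2\langle\Delta,X-A_k\rangle\le e'+\tfrac12\operatorname{exc}(X)+O(k\lambda).$$

It remains to show that $e'=O(k\lambda)$.

The matrices $L_i$ have full column rank, since $SL_1=U_\theta\Sigma_\theta$ and $T^TL_2=V_\theta\Sigma_\theta$. By Lemma 3, $G_i\in(1\pm\gamma/2)L_i^TL_i$ with probability at least $0.999$. We use only that

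$$\Gamma_i=(L_i^\dagger)^T(G_i-L_i^TL_i)L_i^\dagger$$

has norm at most $\gamma$. The map $\mathcal L(B)=(I+\Gamma_1)B(I+\Gamma_2)-B$ is self-adjoint, and it multiplies any unitarily invariant norm by at most $3\gamma$.

By step 5, $X$ minimizes $\|\hat A-X\|_F^2+\langle\hat A-X,\mathcal L(\hat A-X)\rangle$ among the matrices $L_1Y'L_2^T$ of rank at most $k$. These include $\hat A_k$. Comparing the two and using (7) gives

$$e'\le2\langle Z',\mathcal LE'\rangle-\langle Z',\mathcal LZ'\rangle\le3\gamma\|E'\|_{(2k)}^2+6\gamma\|Z'\|_F^2\le27\gamma\|E'\|_{(2k)}^2+12\gamma e' .$$

Since $\gamma\le1/24$, we get $e'\le54\gamma\|E'\|_{(2k)}^2$. Weyl's inequality gives $\|E'\|_{(2k)}^2\le2\|E\|_{(2k)}^2+4k\|\Delta\|_2^2=O(k\nu)$. Finally $\gamma=O(\lambda/\nu)$, so $e'=O(k\lambda)$. ∎

### B.3 The Proof of Theorem 8

We treat the columns; the rows are symmetric. The proof uses a constant number of further events. Each can be given failure probability $10^{-3}$ by enlarging the constants.

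*Step 1: the scores.* The ridge leverage score of column $j$ is

$$\rho_j=a_j^T(AA^T+\lambda I)^{-1}a_j=\min_x\big\{\|x\|^2+\|Ax-a_j\|^2/\lambda\big\}.$$

For $a_j\ne0$, apply (3) to $[A,\ a_j/\sqrt{\rho_j}]$ and the vector $(x,-\sqrt{\rho_j})$. For every $x$ this gives

$$\|x\|^2+\|S(Ax-a_j)\|^2/\lambda\ge(1-2\eta)\rho_j .$$

The corresponding score of $SA$ is thus at least $(1-2\eta)\rho_j$. By (4) and (5),

$$q_j\ge\rho_j/8,\qquad\sum_jq_j\le2\big(k+\|SE\|_F^2/\lambda\big)\le6s .$$

*Step 2: the sample.* Condition on $S$ and $T$. Then $\mathbb E|J|=O(s\Lambda)$. Sampling the columns of $A=A_k+E$ shows that $\mathbb E\|\tilde A-\tilde A_k\|_F^2\le\tau$. By Markov's inequality we may assume both bounds hold up to constants.

Let $y_j=(AA^T+\lambda I)^{-1/2}a_j$ and

$$\Xi=\sum_{j:\,a_j\neq0}(\mathbf 1_{j\in J}/\pi_j-1)\,y_jy_j^T .$$

The summands have mean zero and norm at most $\beta=8/(K\Lambda)$. Their variances sum to at most $\beta I$. Put $v=4\lceil\Lambda\rceil$. For independent summands, integrating the matrix Bernstein inequality (Tropp, 2012) gives

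$$(\mathbb E\operatorname{tr}\Xi^v)^{1/v}=O(\sqrt{v\beta}+v\beta)=O(K^{-1/2}).$$

This moment is the same under $v$-wise independence. So we may assume $\|\Xi\|_2\le1/2$, which gives

$$\tilde A\tilde A^T+\lambda I\succeq\tfrac12(AA^T+\lambda I). \tag{11}$$

*Step 3: finding the sample.* Let

$$z_j=\sqrt{K\Lambda}\,(WW^T+\hat\lambda I)^{-1/2}g_jSa_j .$$

After the first pass, multiplying every bucket by the same known matrix gives a CountSketch of the $z_j$. If $j\in J$ and $u_j\ge2$, then $\bar nK\Lambda q_j>u_j-1\ge u_j/2$, so $\|z_j\|^2\ge1/2$. Since $\mathbb Eg_j^2=O(\Lambda)$, we may assume $\sum_j\|z_j\|^2=O(s\Lambda^2)$.

Use pairwise independent hashes and signs, and $w$ buckets per table. The other vectors in the bucket of $j$ then have a signed sum of expected squared norm at most $\sum_i\|z_i\|^2/w$. Take $w=O(s\Lambda^2)$ large enough. With high probability, the median bucket norm over the $O(\Lambda)$ independent tables is within $0.1$ of $\|z_j\|$ for every $j$.

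Let $J^+$ contain the indices whose median is at least $0.6$, together with those for which $u_j=1$. Then $J\subseteq J^+$. Indices of the first kind have $\|z_j\|\ge1/2$, and the expected number of the second kind is at most one. Hence $|J^+|=O(s\Lambda^2)$.

The second pass supplies $Sa_j$ for $j\in J^+$. These vectors determine $J$ and its weights exactly.

*Step 4: reducing the sample.* Let $X$ be the matrix of Theorem 6, and let $V$ be an orthonormal basis of its row space. Since

$$\|A-X\|_F^2=\|A-AVV^T\|_F^2+\|AV-XV\|_F^2,$$

we have $\|AV-XV\|_F^2\le\operatorname{exc}(X)$. Put $Z=\tilde A^T(\tilde A\tilde A^T+\lambda I)^{-1}AV$. By (11),

$$\|Z\|_F^2+\|AV-\tilde AZ\|_F^2/\lambda=\operatorname{tr}\big(V^TA^T(\tilde A\tilde A^T+\lambda I)^{-1}AV\big)\le2k .$$

Thus $\|XV-\tilde AZ\|_F^2=O(k\lambda)$.

The column space of $[\tilde A,\ AT]$ has dimension $O(s\Lambda)$ and contains the columns of $X$. It is independent of $S''$, so we may assume that $S''$ is a $\frac12$-embedding of it. Then $S''\tilde A$ has squared rank-$k$ error $O(\tau)$. Lemmas 1 and 2 and Markov's inequality give

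$$\|(I-P_{S''C})S''\tilde AZ\|_F^2=O(k\tau/s)=O(k\lambda).$$

Let $\Pi_1=C(S''C)^\dagger S''$. Every $x$ in the embedded space satisfies

$$\|(I-\Pi_1)x\|^2\le2\|(I-P_{S''C})S''x\|^2\le3\|x\|^2 . \tag{12}$$

Apply (12) to the columns of $\tilde AZ$ and of $XV-\tilde AZ$. This gives $\|(I-\Pi_1)X\|_F^2=O(k\lambda)$.

Symmetrically, $\Pi_2=T''(RT'')^\dagger R$ satisfies $\|X(I-\Pi_2)\|_F^2=O(k\lambda)$. By (12), $\|(I-\Pi_1)X(I-\Pi_2)\|_F^2=O(k\lambda)$ too. Since $CUR=\Pi_1X\Pi_2$, Lemma 5 gives $\operatorname{exc}(CUR)=O(k\lambda)=O(\epsilon\tau)$. Rescaling $\epsilon$ proves (1).

*Step 5: memory.* The CountSketch has $O(s\Lambda\cdot s\Lambda^2\cdot\Lambda)=O(s^2\Lambda^4)$ entries. This dominates the other sketches, the index lists and the seeds. The algorithm aborts if any size bound is exceeded. Appendix B.4 shows that $O(\Lambda)$ bits per entry suffice. ∎

### B.4 Exact Rank and Word Length

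*The case $\tau=0$.* Let $A=\Phi\Sigma\Psi^T$ be the compact SVD. The sketches embed the ranges of $\Phi$ and $\Psi$. Hence $\hat\tau=0$ and $X=ATW^\dagger SA=A$.

Reading the inverse in $q_j$ as a pseudoinverse gives $q_j=\|(\Psi^TT)^\dagger\Psi^Te_j\|^2$. This is within a factor two of $\|\Psi^Te_j\|^2$. Step 2 with $y_j=\Psi^Te_j$ shows that $\tilde A$ spans the column space of $A$, and Step 3 is unchanged. By Lemma 1, $C$ spans this space too. The same holds for the rows, so $CUR=A$.

*Word length.* Up to known scale factors, all sketches except $S'L_1$ and $L_2^TT'$ consist of polynomially bounded integers. We treat $S'L_1=S'ATV_\theta$; the other is symmetric. By (2), $\operatorname{rank}(W)$ tells us which of the following cases holds.

Suppose $\operatorname{rank}(A)\ge2k$. The product of the nonzero $\sigma_j^2$ is a positive integer, so $\sigma_{k+1}\ge1/\sigma_1$. Hence $\sigma_{\min}(L_1)\ge\theta/\|S\|_2\ge1/\mathrm{poly}(mn)$. Rounding $V_\theta$ to $O(\Lambda)$ bits for the second pass then keeps $G_1$ in $(1\pm\gamma)L_1^TL_1$, which is all that Appendix B.2 uses.

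Suppose $\operatorname{rank}(A)<2k$. Choose fewer than $2k$ columns $T_0$ of $T$ such that $SAT_0$ spans the range of $W$. Since $S$ is injective on the range of $A$, we have $AT=AT_0(SAT_0)^\dagger W$. It therefore suffices to store the integer sketch $S'AT_0$, which has $O(ks^2/d)=O(s^2)$ entries.

## Appendix C. Proofs of the Lower Bounds

In both proofs the input is random. We fix the algorithm's random bits so that it is deterministic and succeeds with probability at least $2/3$ over the input. Let $M$ be its memory in bits.

We pad $U$ with zeros to an $n\times m$ matrix $\bar U$, so that $CUR=A\bar UA$.

### C.1 The Proof of Theorem 10

Let the first column $x$ be uniform in $\{1,\dots,m^2\}^m$. Let the second column be $e_i$ for a uniform index $i$, and let the others be zero. The rank is two, so success means $A\bar UA=A$. The second row $w^T$ of $\bar U$ then satisfies

$$w^Tx=0,\qquad w_i=1,\qquad|\operatorname{supp}(w)|\le r .$$

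The vector $w$ is determined by $i$ and the memory state after the first column.

For at least one third of the vectors $x$, the algorithm succeeds on at least $m/2$ indices. For such an $x$, repeatedly choose a successful index outside the supports of the vectors $w$ obtained so far. This produces $q=\lceil m/(2r)\rceil$ linearly independent vectors orthogonal to $x$.

There are at most $2^Mm^q$ choices of a state and $q$ indices. A fixed system of $q$ independent equations holds with probability at most $m^{-2q}$. Hence $1/3\le2^Mm^{-q}$, which proves the theorem. ∎

### C.2 Following a Frame through Random Rotations

A *frame* is a $b\times k$ matrix with orthonormal columns, where $b\ge k+2$. Let $X_0$ be the first $k$ columns of $I_b$. Let $Q_1,\dots,Q_h$ be independent Haar matrices in $SO(b)$, and put $X_t=Q_tX_{t-1}$.

Player $t$ holds $Q_t$. In each round the players speak in the order $h,h-1,\dots,1$. Each writes $M$ bits, determined by that player's matrix and all earlier messages. Let $\mathcal T_t$ be the transcript of the first $t$ rounds.

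**Lemma 15.** *For $0\le t<h$, there is a uniformly random frame $Y_{t+1}$, independent of $\mathcal T_t$, such that*

$$\mathbb E\|X_{t+1}-Y_{t+1}\|_F^2\le\frac{8kt^3M}{b(b-2)} .$$

**Proof.** The inputs consistent with a prefix of the transcript form a product set. So the $Q_j$ remain independent given any prefix, and a message changes only the conditional law of its writer's matrix. By the chain rule, a prefix containing $t$ messages of player $j$ has mutual information at most $tM$ nats with $Q_j$.

We use induction, starting from $Y_1=X_1$. Suppose $Y_t$ has been constructed. By resampling, we may assume that it is generated from $(X_t,\mathcal T_{t-1})$ and fresh randomness.

Let $\mathcal T'$ consist of $\mathcal T_{t-1}$ and the messages of players $h,\dots,t+1$ in round $t$. These messages do not change the conditional law of $(Q_1,\dots,Q_t,Y_t)$. Thus $Y_t$ is uniform given $\mathcal T'$.

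Apply Lemma 4 to the law of $Q_{t+1}$ given $\mathcal T'$. We obtain a matrix $G$, generated from $(Q_{t+1},\mathcal T')$ and fresh randomness, that is Haar given $\mathcal T'$. The average relative entropy equals the mutual information, so

$$\mathbb E\|Q_{t+1}-G\|_F^2\le8tM/(b-2).$$

Given $\mathcal T'$, the pair $(Q_{t+1},G)$ is independent of $(Q_1,\dots,Q_t,Y_t)$.

Set $Y_{t+1}=GY_t$. This frame is uniform given $(\mathcal T',Q_1,\dots,Q_t,Y_t)$. These variables determine $\mathcal T_t$, so $Y_{t+1}$ is independent of $\mathcal T_t$. Finally,

$$X_{t+1}-Y_{t+1}=Q_{t+1}(X_t-Y_t)+(Q_{t+1}-G)Y_t .$$

The first term has the same norm as $X_t-Y_t$. Since $\mathbb E[Y_tY_t^T\mid\mathcal T']=(k/b)I$, the second has expected squared norm at most $8ktM/(b(b-2))$. The triangle inequality in $L^2$ completes the induction, because $(t-1)^{3/2}+t^{1/2}\le t^{3/2}$. ∎

We also need a converse bound. Suppose an estimate $\tilde X$ satisfies $\|\tilde X-X_h\|_F\le\sqrt k/4$ with probability at least $2/3$. Let $Y$ be a uniform frame independent of $\tilde X$. The frames $Y$ and $-Y$ have the same law and are $2\sqrt k$ apart, so $\|\tilde X-Y\|_F\le\sqrt k/2$ has probability at most $1/2$. Hence $\|X_h-Y\|_F>\sqrt k/4$ with probability at least $1/6$, and

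$$\mathbb E\|X_h-Y\|_F^2\ge k/96 . \tag{13}$$

### C.3 Construction of the Adversarial Cases

Let $\ell=3h$. For $1\le t<\ell$, put $O_t=Q_{t-h+1}$ if $h\le t<2h$, and $O_t=I_b$ otherwise. Let $P=X_0X_0^T$. On vectors $x=(x_0,\dots,x_{\ell-1})$ with blocks in $\mathbb R^b$, define the symmetric matrix $H$ by

$$x^T(8I-H)x=\|(I-P)x_0\|^2+\sum_{t=1}^{\ell-1}\|x_t-O_tx_{t-1}\|^2 . \tag{14}$$

The right side is at most $4\|x\|^2$. It vanishes exactly on the range of the matrix $\Psi_*$ with blocks $\ell^{-1/2}O_t\cdots O_1X_0$. This matrix has orthonormal columns. Its first $h$ blocks equal $\ell^{-1/2}X_0$ and its last $h$ blocks equal $\ell^{-1/2}X_h$.

Each vector $x_t-O_t\cdots O_1Px_0$ is a sum of at most $\ell$ rotated copies of the vectors appearing in (14). By Cauchy–Schwarz, the squared distance from $x$ to the range of $\Psi_*$ is at most $\ell^2$ times (14). Thus $H$ has eigenvalue $8$ on this range, and its other eigenvalues lie in $[4,\,8-\ell^{-2}]$.

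The matrix $H$ is our SPSD instance. Each of its entries depends on at most one $Q_j$.

For the row-by-row instance we factor $H=B^TB$. Let $\alpha_{\ell-1}^2=7$ and $\alpha_t^2=6-\alpha_{t+1}^{-2}$ for $1\le t<\ell-1$. Define

$$(Bx)_t=\alpha_tx_t+\alpha_t^{-1}O_tx_{t-1}\quad(t\ge1),\qquad(Bx)_0=\big((6-\alpha_1^{-2})I+P\big)^{1/2}x_0 .$$

Expanding $\|Bx\|^2$ confirms the factorization. Each row of $B$ depends on at most one $Q_j$.

Both $H$ and $B$ have singular values in $[2,8]$, a gap $\sigma_k-\sigma_{k+1}\ge1/(6\ell^2)$, and top right singular vectors $\Psi_*$. Let $A$ be either one, with entries rounded to multiples of $1/\mathrm{poly}(\ell b)$. Scaling makes the entries integers and does not affect the problem.

Write $A_k=\Phi\Sigma\Psi^T$. For fine enough rounding, the inequalities of Weyl and Davis–Kahan give

$$1\le\sigma_j\le9,\qquad\sigma_k^2-\sigma_{k+1}^2\ge\frac1{4\ell^2},\qquad\|\Psi\Psi^T-\Psi_*\Psi_*^T\|_F\le\frac1{24}. \tag{15}$$

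We pad $A$ with zeros to size $m\times n$. The padding does not affect $A\bar UA$, so we ignore it.

### C.4 The Proof of Theorem 11

Take $b=\lfloor c_0k/(\epsilon\ell^3)\rfloor$ for a small absolute constant $c_0$. Suppose that $\epsilon\ell^3\le c_0/3$. Then $b\ge3k\ge k+2$ and $\ell b\le k/\epsilon\le\min\{m,n\}$.

*A successful output reveals $X_h$.* Let $Z$ be an orthonormal basis of a $k$-dimensional space containing the range of $\bar U$, chosen as a function of the output. The columns of $CUR$ lie in the range of $AZ$. Hence (1) implies

$$\epsilon\tau\ge\|A_k\|_F^2-\|P_{AZ}A\|_F^2\ge(\sigma_k^2-\sigma_{k+1}^2)\,\|(I-P_{AZ})\Phi\|_F^2 .$$

Since $\tau\le81\ell b$, we obtain $\|(I-P_{AZ})\Phi\|_F^2\le324c_0k$.

Now $\Psi=A^{-1}\Phi\Sigma$, and the columns of $A^{-1}P_{AZ}\Phi\Sigma$ lie in the range of $Z$. By (15),

$$\|P_Z-\Psi\Psi^T\|_F=\sqrt2\,\|(I-P_Z)\Psi\|_F\le9\sqrt2\,\|(I-P_{AZ})\Phi\|_F .$$

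For small $c_0$, it follows that $\|P_Z-\Psi_*\Psi_*^T\|_F\le\sqrt k/12$.

Let $F_1,F_2\in\mathbb R^{\ell b\times b}$ equal $h^{-1/2}I_b$ on the first $h$ and the last $h$ blocks, respectively, and zero elsewhere. They have orthonormal columns, and $3F_2^T\Psi_*\Psi_*^TF_1X_0=X_h$. So the estimate

$$\tilde X=3F_2^TP_ZF_1X_0$$

depends only on the output, and it is within $\sqrt k/4$ of $X_h$ whenever the algorithm succeeds.

*The bound $k^2/\epsilon$.* Take $h=1$, which is allowed when $\epsilon\le\epsilon_0=c_0/81$. The final state has mutual information at most $M$ with $Q_1$, whatever the number of passes. Lemma 4 gives a Haar matrix $G$, independent of this state, with $\mathbb E\|X_1-GX_0\|_F^2\le8M/(b-2)$. By (13),

$$M\ge k(b-2)/768=\Omega(k^2/\epsilon).$$

*The bound $k^2\epsilon^{-2}p^{-9}$.* Take $h=p+1$. If $\epsilon\ell^3>c_0/3$, then $k^2\epsilon^{-2}p^{-9}=O(\epsilon k^2)$ and the previous bound suffices.

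Otherwise, order the stream so that the data depending on $Q_h$ come first and those depending on $Q_1$ come last. For $B$, this lists the rows from bottom to top. The players of Appendix C.2 simulate one pass in each round by writing down the memory state. The estimate $\tilde X$ is then a function of $\mathcal T_p$. Lemma 15 and (13) give

$$\frac{8kp^3M}{b(b-2)}\ge\frac k{96}.$$

Since $b=\Theta(k/(\epsilon p^3))$ and $b\ge3$, we conclude that $M=\Omega(b^2/p^3)=\Omega(k^2\epsilon^{-2}p^{-9})$. ∎
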